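# A Sharp Threshold for Tuning the Local Steps of Scaffold on Quadratics

Claude

*Autonomous unpublished manuscript*

***Abstract*—On quadratic problems with condition number κ, each eigenspace has its own best number of local steps for SCAFFOLD, and the best compromise gives about √κ communication rounds. We study how much is gained by changing this number from round to round. We consider exact gradients, full participation, plain server averaging, zero initial control variates and step sizes at most 1/L, with local Hessians that are spectrally equivalent within a factor ω. We prove that a round complexity independent of κ is achievable if and only if ω < 3+2√2. For every larger ω and all large κ, every schedule needs Ω(κ^ν log(1/ε)) rounds in the worst case, already with two clients in the plane. The exponent ν = ν(ω) is positive and tends to 1/2 as ω grows. For ε ≤ κ⁻², one problem of larger dimension gives the same bound for all schedules at once, including adaptive ones. The obstruction is non-commutativity, since commuting Hessians need only polylogarithmically many rounds for fixed ω. The lower bounds also hold for consensus ADMM with arbitrary penalty sequences.**

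***Index Terms*—federated learning, local training, lower bounds, heterogeneity, ADMM**

## I. INTRODUCTION

Federated methods save communication by letting clients take several gradient steps between two synchronizations. SCAFFOLD [1] adds control variates to these steps, so that differences between clients do not bias the result. Its main tuning parameter is the number $H$ of local steps.

Mangold and Moulines [2] analyzed this choice on quadratics, one eigenspace at a time. With step size $\gamma$, their contraction factor at curvature $a$ is best when $\gamma Ha\approx1$. Balancing the extreme curvatures $\mu$ and $L$ gives $\gamma H\approx1/\sqrt{\mu L}$ and a rate $1-\Theta(1/\sqrt\kappa)$, where $\kappa=L/\mu$. This matches the rate of ProxSkip [3].

This analysis suggests an improvement: let $H$ vary, and serve each eigenspace in turn. The same idea makes alternating direction methods exponentially faster for commuting matrices [4], and in some non-commuting cases [5]. One may hope that it works whenever the clients agree on the curvature of every direction up to a constant factor $\omega$. This is the notion of similarity used in statistical preconditioning [6].

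Existing lower bounds do not decide the question. Arjevani and Shamir [7] prove a $\sqrt\kappa$ bound for a large class of methods. No bound for that class can grow with $\kappa$ when $\omega$ is fixed, because a damped version of DANE [8] then converges at a rate independent of $\kappa$. The lower bounds of Tovmasyan et al. [9] concern constant step sizes, additive similarity, and a different control variate update. Those of Nishihara et al. [10] for ADMM concern a fixed penalty.

We prove the following for the algorithm studied in [2], run with exact gradients. Let $\omega_\star=3+2\sqrt2$.

- **A sharp threshold.** If $\omega<\omega_\star$, alternating one local step with many needs $O(\log(1/\epsilon))$ rounds (Theorem 1). If $\omega\ge\omega_\star$, no schedule has a worst-case complexity independent of $\kappa$ (Theorem 2).
- **A polynomial lower bound.** If $\omega>\omega_\star$ and $\kappa$ is large, every schedule needs $\Omega(\kappa^{\nu(\omega)}\log(1/\epsilon))$ rounds in the worst case. Here $\nu(\omega)>0$, and $\nu(\omega)\to1/2$ as $\omega\to\infty$ (Theorem 2). No exponent smaller than the $1/2$ of [2] is therefore valid for all fixed $\omega$.
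- **Adaptivity does not remove the bound.** For $\epsilon\le\kappa^{-2}$, it holds on a single problem, even for schedules chosen with full knowledge of that problem (Theorem 3).

Section II gives the setting, Section III the proofs, and Section IV two closed-form illustrations. Section V discusses what remains open.

**Notations.** We write $\|x\|_A^2=x^\top Ax$, $\mathbf 1=(1,1)^\top$, and $\mathrm{odds}(p)=p/(1-p)\in[0,\infty]$. The letter $C$ denotes constants that depend only on $\omega$ and may change between lines. The same holds for the constants hidden in $\gtrsim$.

## II. PROBLEM SETUP

**Federated quadratics.** Client $c\in\{1,\dots,N\}$ holds $f_c(\theta)=\frac12\theta^\top A_c\theta-\mathbf b_c^\top\theta$. The average $f$ has Hessian $\bar A$ and minimizer $\theta^\star$. A *problem* consists of these functions and a starting point $\theta^0$. It belongs to the class $\mathcal P_\omega$ if, for some positive definite $B$,

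$$\mu\,\mathrm{Id}\preccurlyeq A_c\preccurlyeq L\,\mathrm{Id},\qquad B\preccurlyeq A_c\preccurlyeq\omega B\qquad\text{for all }c .$$

We set

$$G=\frac{\omega-1}{2\sqrt\omega},$$

so that $G<1$ exactly when $\omega<\omega_\star$.

**SCAFFOLD with a schedule.** A *schedule* is a sequence $(\gamma_t,H_t)_{0\le t<T}$ with $0<\gamma_t\le1/L$ and integers $H_t\ge1$. Let $\tau_t=\gamma_tH_t$.

> **Algorithm 1** SCAFFOLD with a schedule
>
> Set $\xi_c^0=0$ for all $c$. For $t=0,\dots,T-1$:
> 1. Each client starts from $\theta^t$, applies $\theta\mapsto\theta-\gamma_t(\nabla f_c(\theta)+\xi_c^t)$ a total of $H_t$ times, and obtains $\theta_c^t$.
> 2. The server sets $\theta^{t+1}=\frac1N\sum_c\theta_c^t$.
> 3. Each client sets $\xi_c^{t+1}=\xi_c^t+(\theta_c^t-\theta^{t+1})/\tau_t$.

A schedule is *$\epsilon$-accurate* on a problem if

$$f(\theta^T)-f(\theta^\star)\le\epsilon\Delta,\qquad\Delta=\frac1N\sum_c\big(f_c(\theta^0)-\min f_c\big).$$

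For nonnegative losses, $\Delta$ is at most the initial loss. Theorem 2 of [2] gives a constant schedule that is $\epsilon$-accurate on every problem, with $T=O(\sqrt\kappa\log(\kappa/\epsilon))$.

**Error dynamics.** Let $x=\theta-\theta^\star$ and $u_c=\xi_c+\nabla f_c(\theta^\star)$, so that $\sum_cu_c=0$. Since $\nabla f_c(\theta^0)=A_cx^0+u_c^0$,

$$2\Delta=\|x^0\|_{\bar A}^2+\frac1N\sum_c\|u_c^0\|^2_{A_c^{-1}}.\tag{1}$$

Any initial error with $\sum_cu_c^0=0$ can occur: take $\mathbf b_c=-u_c^0$ and $\theta^0=x^0$. Dropping the index $t$, define

$$p(a)=(1-\gamma a)^H,\qquad q(a)=\frac1H\sum_{h<H}(1-\gamma a)^h .$$

One round is then

$$y_c=p(A_c)x-\tau q(A_c)u_c,\qquad x'=\frac1N\sum_cy_c,\qquad u_c'=u_c+\frac{y_c-x'}\tau.\tag{2}$$

Our lower bounds use only two properties of $p$ and $q$ on $(0,L]$.

**(P1)** Both are nonincreasing with values in $[0,1]$, and $1-p(a)=\tau a\,q(a)$.

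**(P2)** For $r\ge1$, we have $\mathrm{odds}(1-p(ra))\ge r\,\mathrm{odds}(1-p(a))$ and $\mathrm{odds}(q(b/r))\ge r\,\mathrm{odds}(q(b))$.

Property (P1) is immediate. The first part of (P2) holds because $(1-\gamma a)^{-H}-1$ is convex and vanishes at $0$. The second part is trivial if $H=1$. If $H\ge2$, the AM–GM inequality gives $q(b)^2\ge(1-\gamma b)^{H-1}=(bq(b))'$. Hence $-bq'\ge q(1-q)$, which integrates to the claim.

## III. A SHARP THRESHOLD FOR QUADRATICS

**When schedules help.** We begin with two upper bounds. The first observes that SCAFFOLD can emulate DANE [8], and applies the matrix Kantorovich inequality [11].

**Theorem 1.** *Let $\omega<\omega_\star$ and $\gamma_t=1/L$. Take $H_t=1$ for even $t$, and $H_t=H\ge\kappa\log\frac{2\kappa^{3/2}}{1-G^2}$ for odd $t$. For every problem in $\mathcal P_\omega$ and every even $T$,*

$$f(\theta^T)-f(\theta^\star)\le\Big(\frac{1+G^2}2\Big)^T\Delta .$$

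*Proof.* A round with one local step gives $x'=(\mathrm{Id}-\gamma\bar A)x$ and $u_c'=(\bar A-A_c)x$. With $S=\frac1N\sum_cA_c^{-1}$, the next round gives

$$x''=(\mathrm{Id}-S\bar A)x+\frac1N\sum_cp(A_c)\big(x'+A_c^{-1}u_c'\big).\tag{3}$$

The last term has $\bar A$-norm at most $\kappa^{3/2}e^{-H/\kappa}\|x\|_{\bar A}\le\frac{1-G^2}2\|x\|_{\bar A}$.

The matrix $S\bar A$ is self-adjoint for the $\bar A$ inner product. To locate its spectrum, we may assume $B=\mathrm{Id}$ by a congruence. Then $A_c+\omega A_c^{-1}\preccurlyeq(1+\omega)\mathrm{Id}$. Averaging, and using convexity of the matrix inverse for the lower bound,

$$\bar A^{-1}\preccurlyeq S\preccurlyeq\frac{(1+\omega)\mathrm{Id}-\bar A}\omega\preccurlyeq\frac{(1+\omega)^2}{4\omega}\bar A^{-1}.$$

So the spectrum lies in $[1,1+G^2]$, and $\|x''\|_{\bar A}\le\frac{1+G^2}2\|x\|_{\bar A}$. We conclude with (1). □

The second bound is included for comparison. It combines the contraction argument of [2] with the parameter sweep of [4].

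**Proposition 1.** *For every $\omega$, some schedule with $T=O(\sqrt\omega\log(2\kappa)\log(2\kappa/\epsilon))$ is $\epsilon$-accurate on all problems in $\mathcal P_\omega$ whose Hessians commute.*

*Proof.* Take $\gamma=1/L$. Use $H=2^j$ for $m$ rounds each, for $j=\lceil\log_2\kappa\rceil,\dots,0$. Fix a vector of a common orthonormal eigenbasis, with eigenvalues $a_c$. Since $p\le q$, (2) and Cauchy–Schwarz give, in this coordinate,

$$x'^2+\frac{\tau^2}N\sum_cu_c'^2=\frac1N\sum_c\big(p(a_c)x+(1-q(a_c))\tau u_c\big)^2\le\frac1N\sum_c\big(p(a_c)x^2+(1-q(a_c))\tau^2u_c^2\big).$$

Thus $x^2+\frac{\tau^2}N\sum_cu_c^2$ never increases along the sweep.

At some stage, $\tau\sqrt{\min_ca_c\max_ca_c}\in[1,2]$. Since $p(a)\le1/(1+\tau a)\le q(a)$, each round of that stage contracts by $1-1/(3\sqrt\omega)$. Summing over coordinates and using (1) gives $f(\theta^T)-f(\theta^\star)\le4\kappa^2e^{-m/(3\sqrt\omega)}\Delta$. □

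**A family of planar problems.** From now on $\omega\ge\omega_\star$, and we fix an arbitrary schedule. The lower bound is proved as follows. For each pair of curvatures $a<b$, we count how often the schedule switches between serving $a$ and serving $b$. Accuracy forces this count to be at least of order $\log(1/\epsilon)$ for the pair $(\mu,L)$. Above the threshold, it also forces the count to grow geometrically as $a$ and $b$ move closer. The count can never exceed $2T$, which bounds $T$ from below.

Define constants depending only on $\omega$ by

$$\Gamma=\tfrac12(G+1/G),\qquad\lambda=\operatorname{arccosh}(\Gamma\cosh2),\qquad W=e^\lambda,\qquad\delta_0=\frac1{32W^3}.$$

Note that $\max(3,G)<W\le8\Gamma$. A pair $(a,b)\in[\mu,L]^2$ is *admissible* if $\delta:=a/b\le\delta_0$. For such a pair and $|g|\le G$, define $\varphi\in(-\pi/4,\pi/4)$ and two Hessians by

$$(b-a)\sin\varphi\cos\varphi=g\sqrt{ab},\qquad A_\pm=a\,\mathrm{Id}+(b-a)v_\pm v_\pm^\top,\qquad v_\pm=(\sin\varphi,\pm\cos\varphi)^\top.\tag{4}$$

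For each round, set

$$\alpha=1-p(a),\quad\beta=q(b),\quad d_p=p(a)-p(b),\quad d_q=q(a)-q(b).$$

Let $z_0=a/(b-a)$. Property (P1) gives

$$\alpha-z_0d_p=\frac{\tau ab\,d_q}{b-a}\ge0,\qquad\beta-z_0d_q=\frac{d_p}{\tau(b-a)}\ge0,\qquad\alpha\beta\le\delta.\tag{5}$$

We have $z_0\le z_0(1+z_0)\le2\delta$. Hence

$$z(w)=\tfrac12\Big(\sqrt{1+4w^2z_0(1+z_0)}-1\Big)$$

is analytic near the disc $|w|\le W$, and $|z(w)|\le4W^2\delta$ on that disc. Define

$$M_t(w)=\begin{pmatrix}1-\alpha+z(w)d_p&w(\alpha-z_0d_p)\\ w(\beta-z_0d_q)&1-\beta+z(w)d_q\end{pmatrix},\qquad F_{a,b}(w)=(1,0)\,M_{T-1}(w)\cdots M_0(w)\,\mathbf 1 .$$

**Lemma 1.** *Problems with Hessians (4) belong to $\mathcal P_\omega$. Start from*

$$x^0=(X_0,0),\qquad u_\pm^0=\pm(0,\sqrt{ab}\,Y_0).$$

*There are real numbers $F_1,F_2$, independent of $(X_0,Y_0)\neq0$, such that*

$$\frac{f(\theta^T)-f(\theta^\star)}\Delta=\frac{(F_1X_0+F_2Y_0)^2}{X_0^2+Y_0^2},\qquad F_{a,b}(\mathrm ig)=F_1+\mathrm iF_2 .$$

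*Moreover, $F_{a,b}(1)=1$.*

*Proof.* The matrices $A_\pm$ have eigenvalues $a,b$ and off-diagonal entries $\pm g\sqrt{ab}$. Their mean $\bar A$ is diagonal, with determinant $ab(1+g^2)$. So $\bar A^{-1/2}A_\pm\bar A^{-1/2}$ has eigenvalues $1\pm|g|/\sqrt{1+g^2}$. Their ratio is $(|g|+\sqrt{1+g^2})^2\le\omega$, so a multiple of $\bar A$ serves as $B$.

The reflection $\mathrm{diag}(1,-1)$ exchanges the two clients, so the errors keep their initial form. For any function $\phi$, we have $\phi(A_+)=\phi(a)\mathrm{Id}-(\phi(a)-\phi(b))v_+v_+^\top$. With (2) and (5), this gives

$$\begin{aligned}X'&=(1-\alpha-d_p\sin^2\varphi)X+g(\alpha-z_0d_p)Y,\\ Y'&=-g(\beta-z_0d_q)X+(1-\beta-d_q\sin^2\varphi)Y.\end{aligned}\tag{6}$$

Write $X_T=F_1X_0+F_2Y_0$. The final gap is $\frac12\bar A_{11}X_T^2$. Since $(A_\pm^{-1})_{22}=\bar A_{11}/(ab)$, (1) gives $\Delta=\frac12\bar A_{11}(X_0^2+Y_0^2)$.

Next, $z(\mathrm ig)=-\sin^2\varphi$, so (6) multiplies the vector $(X,Y/\mathrm i)^\top$ by $M_t(\mathrm ig)$. Taking $(X_0,Y_0)=(1,\mathrm i)$ gives the formula for $F_{a,b}(\mathrm ig)$. Finally, $z(1)=z_0$, so $M_t(1)\mathbf 1=\mathbf 1$. □

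**SCAFFOLD as a random word.** Imaginary values of $w$ describe actual problems. Positive values give nonnegative matrices, which have a probabilistic reading.

Consider $2T$ positions, two for each round, ordered from round $T-1$ down to round $0$. Independently, the first position of round $t$ carries the letter $\mathsf A$ with probability $\alpha_t$, and the second carries $\mathsf B$ with probability $\beta_t$. The other positions are blank. Write an initial $\mathsf B$, followed by the letters present, and let $J$ be the number of changes of letter in this word. Define

$$n(a,b)=\mathbb E[J]\le2T,\qquad V(a,b)=\operatorname{Var}J,\qquad\Phi(w)=\mathbb E[w^J],\qquad\psi(s)=\log\Phi(e^s).$$

These definitions make sense for all $a,b\in[\mu,L]$. We omit the pair when it is clear.

**Lemma 2.** *Let $(a,b)$ be admissible and $\mathcal E=20W^3\delta T$.*

*(i) We have $\psi(\log3)\le4n$ and $\psi(\lambda)\le\lambda n+W^2V/4$.*

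*(ii) If $|w|=r\in[1,W]$, then $|F(w)|\le e^{\mathcal E}\Phi(r)$ and $F(r)\ge e^{-\mathcal E}\Phi(r)$. Also, $|F(\mathrm i)-\Phi(\mathrm i)|\le e^{\mathcal E}-1$.*

*Proof.* Tracking the last letter written gives $\Phi(w)=(1,0)K_{T-1}(w)\cdots K_0(w)\mathbf 1$, where

$$K_t(w)=\begin{pmatrix}1-\alpha_t&w\alpha_t\\0&1\end{pmatrix}\begin{pmatrix}1&0\\w\beta_t&1-\beta_t\end{pmatrix}.$$

Acting on $(X,Z)^\top$, each factor changes one coordinate. It replaces either $X/Z$ or $Z/X$ by a convex combination of that ratio and $w$.

(i) If $\operatorname{Re}w>0$, both ratios stay in the open right half-plane, so $\Phi(w)\ne0$. Hence $\Phi$ is a product of polynomials of degree at most two with nonnegative coefficients. As in [12], this means that $J$ is distributed as a sum of independent variables $U\in\{0,1,2\}$. Each satisfies $\log\mathbb E[3^U]\le\mathbb E[3^U-1]\le4\,\mathbb E[U]$. Each also satisfies Bennett's bound

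$$\log\mathbb E\big[e^{\lambda(U-\mathbb EU)}\big]\le\tfrac14(e^{2\lambda}-1-2\lambda)\operatorname{Var}U .$$

Summing proves (i).

(ii) By (5) and the bounds on $z_0$ and $z(w)$, every entry of $M_t(w)-K_t(w)$ has modulus at most $\eta=5W^2\delta$.

Let $k_t=K_{t-1}(r)\cdots K_0(r)\mathbf 1$. After each factor, the ratio of the two coordinates lies in $[1/r,r]$, so neither coordinate ever decreases. Therefore, coordinatewise,

$$\eta\mathbf 1\mathbf 1^\top k_t\le\eta(1+r)k_t\le2W\eta\,k_{t+1}.$$

Entrywise, we have $|M_t(w)|\le K_t(r)+\eta\mathbf 1\mathbf 1^\top$, $M_t(r)\ge K_t(r)-\eta\mathbf 1\mathbf 1^\top$ and $M_t(r)\ge0$. Induction gives

$$|F(w)|\le(1+2W\eta)^T\Phi(r),\qquad F(r)\ge(1-2W\eta)^T\Phi(r).$$

The first two claims follow because $2W\eta\le1/2$. Finally, $K_t(\mathrm i)$ has $\ell^\infty$ operator norm at most one, so $|F(\mathrm i)-\Phi(\mathrm i)|\le(1+2\eta)^T-1$. □

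**Moving the curvatures closer.** The next lemma compares different pairs under the same schedule. Its first part is a finite-increment form of the classical combination of the Margulis–Russo formula with the Poincaré inequality [13]. Let $R=2^k$ be the power of two with $2W^2\le R<4W^2$.

**Lemma 3.** *For every admissible pair $(a,b)$,*

$$n(2a,b/2)\ge n(a,b)+V(a,b)/8,\tag{7}$$

$$\max_{0\le i\le k}n(2^ia,2^{i-k}b)\ge\frac{\psi(\lambda)}{6k(k+1)}-1,\tag{8}$$

*where $\psi$ refers to the pair $(a,b)$.*

*Proof.* *Step 1: A formula for the variance.* Let $\pi_j$ be the probability that position $j$ is occupied. Let $o_j$ be the probability that the last letter before $j$ differs from the letter of $j$. Add a terminal position with $\pi_{2T+1}=1$.

Inserting the letter of $j$ has no effect on $J$ if the preceding letter is the same. Otherwise it increases $J$ by $c_{jl}$, where $l$ is the next occupied position. Here $c_{jl}$ equals $0$ if $l$ has the same letter as $j$, $2$ if it has the other letter, and $1$ if it is terminal. In particular, $J$ is nondecreasing under insertions.

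When the preceding letter differs, the mean increase is

$$D_j=\sum_{l>j}c_{jl}\pi_lS_{jl},\qquad S_{jl}=\prod_{j<h<l}(1-\pi_h).$$

Revealing the positions in order and summing the variances of the martingale increments gives

$$V=\sum_{j\le2T}\pi_j(1-\pi_j)\,o_jD_j^2 .$$

*Step 2: Proof of (7).* Let $\pi_j^+=2\pi_j/(1+\pi_j)$, which doubles the odds. By (P2) and monotonicity, $n(2a,b/2)\ge\mathbb E^+[J]$, where $+$ refers to these new probabilities. Changing the probabilities one at a time, from the last position to the first,

$$\mathbb E^+[J]-\mathbb E[J]=\sum_{j\le2T}(\pi_j^+-\pi_j)\,o_jD_j^+ .$$

We have $\pi_j^+-\pi_j\ge\pi_j(1-\pi_j)/2$ and $1-\pi_j^+\ge(1-\pi_j)^2$. Since $\sum_{h\ge l}\pi_hS_{jh}=S_{jl}$,

$$D_j^2\le2\sum_{l>j}c_{jl}\pi_lS_{jl}\sum_{h\ge l}c_{jh}\pi_hS_{jh}\le4\sum_{l>j}c_{jl}\pi_lS_{jl}^2\le4D_j^+ .$$

Together with Step 1, this proves (7).

*Step 3: Cutting the word.* For an interval $I$ of positions, let $\alpha(I)$ be the sum of its $\mathsf A$-probabilities, truncated at $1$. Define $\beta(I)$ likewise. Call $I$ *heavy* if $\alpha(I)\beta(I)\ge1/R$, and *light* otherwise.

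Repeatedly cut off the shortest heavy initial interval, until the remainder is light. Let $m$ be the number of heavy intervals obtained. Detaching the last position of each splits the positions into $m$ singletons and $m+1$ light intervals, possibly empty.

Let $J_I$ count the changes of letter inside a light interval $I$. Scan $I$ until both letters have appeared, then restart. Each scan succeeds with conditional probability at most $1/R$, and $J_I\ge2j-1$ requires $j$ successes. Thus

$$\mathbb E[W^{J_I}]\le1+\sum_{j\ge1}W^{2j}R^{-j}\le2 .$$

The $J_I$ are independent and $J\le2m+1+\sum_IJ_I$. Hence

$$\psi(\lambda)\le(m+1)\log(2W^2)\le(m+1)k .$$

*Step 4: Proof of (8).* For a heavy interval $I$, let $i=\lfloor\log_2(1/\alpha(I))\rfloor\in\{0,\dots,k\}$. Then $2^i\alpha(I)\ge1/2$ and $2^{k-i}\beta(I)\ge1$.

Independent events with odds $r_j$ all fail with probability at most $1/(1+\sum_jr_j)$. So by (P2), for the pair $(2^ia,2^{i-k}b)$, the interval $I$ contains both letters with probability at least $\frac13\cdot\frac12$. It then contributes a change of letter. Summing over the disjoint heavy intervals,

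$$\sum_{i=0}^kn(2^ia,2^{i-k}b)\ge m/6 .$$

With Step 3, this proves (8). □

**The lower bound.** Call a pair *dyadic* if it has the form $(2^i\mu,2^{-j}L)$ with integers $i,j\ge0$. The central lemma transfers information from imaginary to positive $w$ by the maximum principle. This use of a complex parameter follows the Bernstein–Walsh inequality [14] and Herman's method for matrix products [15].

**Lemma 4.** *Let $0<\epsilon\le1/2$, and let $\kappa$ be large enough in terms of $\omega$. Suppose that*

$$|F_{a,b}(\mathrm ig)|^2\le\epsilon\quad\text{for all admissible dyadic }(a,b)\text{ and all }|g|\le G.\tag{9}$$

*If $\omega=\omega_\star$, then $T\gtrsim\log\kappa$. If $\omega>\omega_\star$, then $T\gtrsim\kappa^{\nu(\omega)}\log(1/\epsilon)$, where $0<\nu(\omega)\le1/2$ and*

$$\nu(\omega)=\frac12-O\Big(\frac{\log\log\omega}{\log\omega}\Big)\quad\text{as }\omega\to\infty .$$

*Proof.* Define $h$ on $\mathbb C$ by $h(\sinh(\rho+\mathrm i\vartheta))=\rho$, for $\rho\ge0$ and real $\vartheta$. This is the Green function of the complement of the segment $[-\mathrm i,\mathrm i]$. It is continuous, vanishes on the segment, and is harmonic elsewhere. The level set $\{h=\rho\}$ is the ellipse with real semi-axis $\sinh\rho$ and imaginary semi-axis $\cosh\rho$.

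Let $\ell=\frac12\log(1/\epsilon)>1/3$. In Steps 1–3, we fix an admissible dyadic pair.

*Step 1: Accuracy requires changes of letter.* On $[-\mathrm i,\mathrm i]$, we have $\log|F|+\ell\le0$ by (9). On $|w|=3$, Lemma 2 gives $\log|F|+\ell\le4n+\mathcal E+\ell$, while $h\ge\operatorname{arccosh}3=2h(1)$. Since $\log|F|$ is subharmonic, the maximum principle gives

$$\log|F(w)|+\ell\le(4n+\mathcal E+\ell)\frac{h(w)}{2h(1)}\qquad\text{for }|w|\le3 .$$

Evaluating at $w=1$, where $F=1$, we obtain

$$n\ge(\ell-\mathcal E)/4.\tag{10}$$

*Step 2: Stability requires fluctuations.* Assume $\omega>\omega_\star$, so that $G>1$ and $\Gamma>1$. Consider

$$\tilde h(w)=h\Big(\frac{w-1/w}{2\Gamma}\Big)\quad\text{on}\quad\Omega=\{1<|w|<W\}\setminus[-\mathrm iG,\mathrm iG].$$

For $|w|>1$, the argument of $h$ lies in $[-\mathrm i,\mathrm i]$ only if $w\in[-\mathrm iG,\mathrm iG]$. So $\tilde h$ is harmonic and nonnegative on $\Omega$. On $|w|=W$, the argument runs over the ellipse with semi-axes $\sinh\lambda/\Gamma\ge\sinh2$ and $\cosh\lambda/\Gamma=\cosh2$. Hence $\tilde h\ge2$ there.

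The function $\log|F|-\mathcal E$ is at most $0$ on the slits, by (9). By Lemma 2, it is at most $0$ on $|w|=1$, and at most $\psi(\lambda)$ on $|w|=W$. It is therefore at most $\psi(\lambda)\tilde h/2$ on $\Omega$.

Evaluate this bound at $w=e^s$, with $s=\sqrt{1-1/\Gamma}\in(0,1)$. Lemma 2 and Jensen's inequality give $\log F(e^s)\ge sn-\mathcal E$. Thus

$$sn-2\mathcal E\le\psi(\lambda)\,\frac{\sinh s}{2\Gamma}.$$

Since $s/\sinh s\ge1-s^2/6$, we have $2\Gamma s/\sinh s\ge2+\frac53(\Gamma-1)$. Also $\lambda\le2+\frac76(\Gamma-1)$, because $\mathrm d\lambda/\mathrm d\Gamma=\cosh2/\sinh\lambda\le\coth2<\frac76$. It follows that

$$\psi(\lambda)\ge\Big(\lambda+\frac{\Gamma-1}2\Big)n-C\delta T.\tag{11}$$

A deterministic $J$ would have $\psi(\lambda)=\lambda n$. The excess in (11) is where the condition $\omega>\omega_\star$ enters.

*Step 3: Geometric growth.* We claim that there is a dyadic pair $(a',b')$ with $a'/b'=\Lambda\delta$ and

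$$n(a',b')\ge\Theta\,n(a,b)-D-C\delta T,\tag{12}$$

for each of the two choices

$$(\Lambda,\Theta,D)=\Big(4,\ 1+\frac{\Gamma-1}{4W^2},\ 0\Big),\qquad(\Lambda,\Theta,D)=\Big(R,\ \frac{\sqrt R}{192k(k+1)},\ 1\Big).$$

For the first, (11) and Lemma 2(i) give $V\ge2(\Gamma-1)n/W^2-C\delta T$, and we apply (7). For the second, (11) gives $\psi(\lambda)\ge\Gamma n/2-C\delta T$. We apply (8), using $\Gamma\ge W/8\ge\sqrt R/16$.

Use the second choice if its $\Theta$ is at least $25$, and the first otherwise. In both cases,

$$1<\Theta\le\sqrt\Lambda,\qquad\Lambda\ge4,\qquad\Lambda\delta_0<1,\qquad\frac D{\Theta-1}\le\frac\ell8 .$$

Set $\nu=\log\Theta/\log\Lambda$. As $\omega\to\infty$, we have $k=\log_2\omega+O(1)$. The second choice is then used, and

$$\nu=\frac12-\frac{\log_2(192k(k+1))}k .$$

*Step 4: Iteration.* Start from $(\mu,L)$, and apply (12) until the pair is no longer admissible. This takes $j$ steps, with $\delta_0\kappa<\Lambda^j\le\kappa$. The last pair still has $n\le2T$. Unrolling (12),

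$$\frac{2T}{\Theta^j}\ge n(\mu,L)-\frac D{\Theta-1}-\frac{CT}\kappa\sum_{i<j}\Big(\frac\Lambda\Theta\Big)^i .$$

Since $\Lambda/\Theta\ge2$, the sum is at most $(\Lambda/\Theta)^j\le\kappa/\Theta^j$. By (10), $n(\mu,L)\ge\ell/4-CT/\Theta^j$. Hence $CT/\Theta^j\ge\ell/8$. The claim follows from $\Theta^j\ge(\delta_0\kappa)^\nu$.

*Step 5: The critical case.* Let $\omega=\omega_\star$, and suppose $T\le\log\kappa$. Consider the pairs $(2^j\mu,2^{-j}L)$ with $4^j\le\sqrt\kappa$. For large $\kappa$, they are admissible and satisfy $e^{\mathcal E}-1\le0.01$. By (9) and Lemma 2,

$$1-\frac{\pi^2}8V\le\mathbb E\Big[\cos\frac{\pi(J-n)}2\Big]\le|\Phi(\mathrm i)|\le0.72 .$$

So $V\ge1/5$ for each of these pairs. By (7), $n$ grows by at least $1/40$ from each pair to the next. Thus $2T\ge\frac1{40}\log_4\sqrt\kappa$. □

We draw three consequences from this lemma.

**Consequence 1: The threshold is sharp.**

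**Theorem 2.** *Let $\omega\ge3+2\sqrt2$, $0<\epsilon\le1/2$, and let $\kappa$ be large enough in terms of $\omega$. Suppose that a schedule is $\epsilon$-accurate on all problems of $\mathcal P_\omega$ with two clients in dimension two. Then*

$$T\gtrsim\log\kappa\ \ \text{ if }\omega=3+2\sqrt2,\qquad T\gtrsim\kappa^{\nu(\omega)}\log(1/\epsilon)\ \ \text{ if }\omega>3+2\sqrt2 ,$$

*where $\nu(\omega)>0$ is the exponent of Lemma 4, which tends to $1/2$ as $\omega\to\infty$.*

*Proof.* In Lemma 1, the largest ratio over $(X_0,Y_0)$ is $|F_{a,b}(\mathrm ig)|^2$. So (9) holds. □

In particular, for every $\eta>0$, there is a constant $\omega$ for which every schedule needs $\Omega(\kappa^{1/2-\eta}\log(1/\epsilon))$ rounds.

**Consequence 2: One problem is hard for all schedules.** In Theorem 2, the hard problem may depend on the schedule. At high accuracy, a direct sum removes this dependence.

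**Theorem 3.** *Let $\omega>3+2\sqrt2$, let $\kappa$ be large enough in terms of $\omega$, and let $0<\epsilon\le\kappa^{-2}$. There is a two-client problem in $\mathcal P_\omega$, of dimension $O(\sqrt\kappa\,\log^2\kappa\,\log(1/\epsilon))$, on which every $\epsilon$-accurate schedule has $T\gtrsim\kappa^{\nu(\omega)}\log(1/\epsilon)$.*

*Proof.* Let $T_0=\lceil\sqrt\kappa\log(1/\epsilon)\rceil$. It suffices to consider schedules with $T\le T_0$.

Fix an admissible dyadic pair. By (4) and (6), $F_1$ and $F_2$ are trigonometric polynomials in $2\varphi$ of degree at most $T$. The first is even and the second is odd. So $|F(\mathrm ig)|^2$ is a polynomial of degree at most $2T_0$ in $\cos2\varphi$.

Take the $4T_0$ Chebyshev nodes of the interval covered by $\cos2\varphi$ for $|g|\le G$. In the angular parametrization of this interval, every point is within $\pi/(8T_0)$ of a node. By Bernstein's inequality, the supremum of the polynomial is at most $(1-\pi/4)^{-1}<5$ times its maximum at the nodes.

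For each pair and each node, take two planar problems from Lemma 1, one with $Y_0=0$ and one with $X_0=0$. Scale each to have $\Delta=1$. This gives $Q\le8T_0(1+\log_2\kappa)^2$ problems, none of which depends on the schedule. Their direct sum belongs to $\mathcal P_\omega$ and has $\Delta=Q$. Algorithm 1 acts on each block separately.

The final gaps of the two blocks at a node add up to $|F(\mathrm ig)|^2$. If a schedule is $\epsilon$-accurate on the direct sum, then $|F(\mathrm ig)|^2\le5Q\epsilon$ for all pairs and all $|g|\le G$. Since $\kappa\le\epsilon^{-1/2}$, we have $Q=O(\epsilon^{-1/4}\log^3(1/\epsilon))$, and so $5Q\epsilon\le\sqrt\epsilon$ for large $\kappa$. Apply Lemma 4 with $\sqrt\epsilon$ in place of $\epsilon$. □

Every run of an adaptive or randomized rule for choosing $(\gamma_t,H_t)$ produces a schedule. Theorem 3 therefore applies to each such run.

**Consequence 3: Varying penalties in ADMM.** Replace the first step of Algorithm 1 by

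$$\theta_c^t=\arg\min_\theta\Big\{f_c(\theta)+\theta^\top\xi_c^t+\frac1{2\tau_t}\|\theta-\theta^t\|^2\Big\}.$$

This is consensus ADMM with penalty $1/\tau_t$.

**Corollary 1.** *Theorems 2 and 3 hold for consensus ADMM with any sequence $\tau_t>0$.*

*Proof.* Equation (2) holds with $p(a)=q(a)=1/(1+\tau a)$. These functions satisfy (P1) and (P2). □

## IV. ILLUSTRATIONS

Both illustrations are closed-form computations.

**The alternating schedule breaks at the threshold.** For the Hessians (4), we have $S\bar A=(1+g^2)\mathrm{Id}$. By (3), as $H\to\infty$, two rounds multiply the error by $-g^2$. At $g=G$, this factor is $-9/16$ for $\omega=4$, $-25/24$ for $\omega=6$, and $-16/9$ for $\omega=9$. The two clients have the same eigenvalues, and their eigenvectors differ by an angle of only about $2g\sqrt{a/b}$. In the random word, this schedule writes a letter at every round with probability close to one. Then $J$ is almost deterministic, which is the behavior that (11) excludes.

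**The random word recovers the best constant schedule.** For a constant schedule, the last letter is a two-state Markov chain, and

$$\lim_{T\to\infty}\frac{n(\mu,L)}T=\frac{2\alpha\beta}{\alpha+\beta-\alpha\beta}.$$

For $1/L\ll\tau\ll1/\mu$, we have $\alpha\approx\tau\mu$ and $\beta\approx1/(\tau L)$. The limit is largest near $\tau=1/\sqrt{\mu L}$, where it is about $1/\sqrt\kappa$. These are the orders of the tuning and of the rate found in [2].

## V. DISCUSSION AND PERSPECTIVES

The eigenspace analysis of [2] suggests that a varying number of local steps should beat $\sqrt\kappa$ by a wide margin. For fixed $\omega$, this is true when the Hessians commute, and also when $\omega<3+2\sqrt2$. For general Hessians and any $\omega>3+2\sqrt2$, the worst-case number of rounds is polynomial in $\kappa$, and its exponent approaches that of the constant schedule as $\omega$ grows.

The lower bound relies on plain averaging and on the control variate update of Algorithm 1. It does not cover server step sizes, momentum, or the update of [3]. The first restriction is necessary. If the server replaces $x''$ in (3) by $x+(x''-x)/(1+G^2)$, the contraction factor over two rounds tends to at most $G^2/(1+G^2)$ as $H\to\infty$, for every $\omega$. Damping at the server thus achieves a rate that no tuning of local training can reach.

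We have not determined the optimal exponent for a given $\omega>3+2\sqrt2$. Our $\nu(\omega)$ is of order $(\omega-\omega_\star)^2$ near the threshold, it approaches $1/2$ slowly, and we have not optimized its constants. It remains open whether the optimal exponent equals $1/2$ for some finite $\omega$, and whether $\log\kappa$ is the right order at the threshold.
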